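\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\eps}{\varepsilon}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\set{\{}{\}}

\title{A Short Proof of the Berry--Esseen Bounds\\ for Least-Squares Prior Elicitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prior fitted by least squares to an expert's reports depends on those reports
nonlinearly; does bounding its distance from normality require a theory of
nonlinear statistics? We show that it does not. Pitcan, following Pinelis,
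proved uniform and nonuniform $O(1/\sqrt n)$ Berry--Esseen bounds for this
estimator by bracketing it between two smooth functions of a vector mean and
invoking a quantitative delta method. We obtain both bounds, under the same
hypotheses, from Nagaev's classical inequality for sums of real random
variables. The inequality is used twice: to show that the sample criterion is
locally concave, and to approximate the probability that its derivative at a
fixed point is nonpositive. We also give a short proof of the directional bound
for multivariate parameters, which uses three derivatives in place of five and
only the ordinary Berry--Esseen theorem.
\end{abstract}

\section{Elicitation from Samples}

In sample-based elicitation, an expert describes a belief by giving examples of
a quantity and saying how plausible each one is. Pitcan \cite{Pitcan2026} turns
these reports into a prior by fitting a parametric density to them by least
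squares. Since an expert supplies only finitely many examples, it matters how
quickly the fitted parameter becomes normal. The main theorem of
\cite{Pitcan2026} answers this with a uniform bound $C/\sqrt n$ and a nonuniform
bound $C_\omega/(z^3\sqrt n)$ at thresholds $0<z\le\omega\sqrt n$.

The proof there, like that of Pinelis \cite{Pinelis2017} for maximum likelihood,
solves the estimating equation approximately and then studies the solution,
which is a nonlinear statistic. But the distribution function of an estimator
only records on which side of a given point the estimator falls. Where the
criterion is concave, this is decided by the sign of the derivative at that
point, and the derivative is an ordinary i.i.d.\ sum. This reduction is an old
route to asymptotic normality and to uniform bounds. Our observation is that it
gives the nonuniform bound too, in the same few lines.

We first define the estimator, then state the main theorem and treat its
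multivariate companion. Section~\ref{sec:proof} discusses earlier work and proves
the main theorem. It does not depend on the multivariate argument.

\section{The Least-Squares Objective}

Let $(X_i,Z_i)$, $i=1,\dots,n$, be i.i.d.\ pairs of examples and reported
likelihoods. Write $l_x(\theta)$ for the likelihood of $x$ under the parameter
$\theta\in\Theta$, and $\theta_0$ for the target value, under which all
probabilities are computed. Put
\[
\ell_i(\theta):=-\big(l_{X_i}(\theta)-Z_i\big)^2,\qquad
L_n(\theta):=\sum_{i=1}^n\ell_i(\theta),\qquad
M(\theta):=\E\,\ell_1(\theta).
\]
The estimator $\hat\theta$ maximizes $L_n$. As in \cite{Pitcan2026}, it may be a
generalized maximizer, that is, a possibly infinite limit of a sequence along
which $L_n$ tends to its supremum. We take $\hat\theta$ and the suprema below to
be measurable. If $\hat\theta$ is an interior point of $\Theta$ at which $L_n$ is
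differentiable, then the supremum is attained there by continuity, and the
derivative vanishes.

Except in Section~\ref{sec:multivariate}, $\Theta\subseteq\mathbb R$ and the
least-squares form plays no role: the $\ell_i$ can be any i.i.d.\ random
functions. We write $\Phi$ and $\varphi$ for the standard normal distribution
function and density. The letter $C$ denotes finite constants that depend on
neither $n$ nor $z$.

\section{Asymptotic Analysis}

\subsection{Consistency}

The two global hypotheses of \cite{Pitcan2026} are the following. As there, they
are imposed for every radius $r>0$.
\begin{enumerate}
\item[(A5)] \emph{(Well-separation.)}
$D(r):=M(\theta_0)-\sup_{\theta\in\Theta:\,\abs{\theta-\theta_0}\ge r}M(\theta)>0$.
\item[(A6)] \emph{(Uniform concentration.)} The deviation
$\eps_n:=\sup_\Theta\abs{n^{-1}L_n-M}$ satisfies
$\Prob(\eps_n\ge D(r)/2)\le C_1e^{-c_2n}$, where $C_1,c_2\in(0,\infty)$ may depend
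on $r$ but not on $n$.
\end{enumerate}
They enter only through the standard consistency argument. If $\eps_n<D(r)/2$,
then
\[
\sup_{\abs{\theta-\theta_0}\ge r}n^{-1}L_n(\theta)\ \le\ M(\theta_0)-D(r)+\eps_n
\ <\ M(\theta_0)-\eps_n\ \le\ n^{-1}L_n(\theta_0),
\]
so every maximizing sequence eventually stays within $r$ of $\theta_0$. Hence, in
any dimension,
\begin{equation}\label{eq:consistency}
\pi_n(r):=\Prob\big(\abs{\hat\theta-\theta_0}>r\big)\ \le\ C_1e^{-c_2n}.
\end{equation}

\subsection{Finite Sample}

Suppose that $N:=[\theta_0-\delta,\theta_0+\delta]$ lies in the interior of
$\Theta$ for some $\delta>0$. The local hypotheses are:
\begin{enumerate}
\item Almost surely, $\ell_1$ is three times differentiable on $N$.
\item $\E\,\ell_1'(\theta_0)=0$, and both $I_1:=\E[\ell_1'(\theta_0)^2]$ and
$I_2:=-\E\,\ell_1''(\theta_0)$ lie in $(0,\infty)$.
\item $\E\abs{\ell_1'(\theta_0)}^3+\E\abs{\ell_1''(\theta_0)}^3<\infty$.
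\item $\E\sup_{\theta\in N}\abs{\ell_1'''(\theta)}^3<\infty$.
\end{enumerate}
These are the conditions of \cite{Pitcan2026}, without the requirement of a
common support, which we do not need. Set
\[
\tau:=\frac{\sqrt{I_1}}{I_2},\qquad
\Delta_n(z):=\abs*{\Prob\Big(\frac{\sqrt n}{\tau}(\hat\theta-\theta_0)\le z\Big)-\Phi(z)}.
\]

\begin{theorem}[Uniform and nonuniform bounds]\label{thm:main}
Under conditions 1--4 there are $r>0$ and $C<\infty$ such that, for all $n\ge1$
and all real $z$,
\begin{equation}\label{eq:main}
\Delta_n(z)\ \le\ \frac{C}{\sqrt n\,(1+\abs z)^3}+\pi_n(r).
\end{equation}
If (A5) and (A6) also hold, then for every $\omega\in(0,\infty)$,
\begin{equation}\label{eq:both}
\Delta_n(z)\le\frac{C}{\sqrt n}\quad(z\in\mathbb R),
\qquad
\Delta_n(z)\le\frac{C_\omega}{\abs z^3\sqrt n}\quad(0<\abs z\le\omega\sqrt n),
\end{equation}
with finite constants $C$ and $C_\omega$ that depend on neither $n$ nor $z$.
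\end{theorem}

The bounds \eqref{eq:both} are the main theorem of \cite{Pitcan2026}, where the
second is stated for $z>0$. The proof is in Section~\ref{sec:proof}.

\subsection{Multivariate parameters}\label{sec:multivariate}

Now let $\Theta\subseteq\mathbb R^k$ and
$\ell_i(\theta)=-(m_\theta(X_i)-Z_i)^2$, where $\E[Z_i\mid X_i]=m_{\theta_0}(X_i)$.
Write $\psi_i:=-\frac12\nabla\ell_i$, and let $N$ be a closed ball of radius
$\delta>0$ about $\theta_0$ in the interior of $\Theta$. In the normalization that
\cite{Pitcan2026} uses for this case, assume:
\begin{enumerate}
\item[(M1)] $\theta\mapsto m_\theta(x)$ is three times continuously
differentiable on $N$ for each $x$;
\item[(M2)] $I_2:=\E[\nabla m_{\theta_0}\nabla m_{\theta_0}^\top]$ is nonsingular,
and $I_1:=\E[\psi_1(\theta_0)\psi_1(\theta_0)^\top]$ is finite;
\item[(M3)] $\E\norm{\psi_1(\theta_0)}^3+\E\norm{\nabla\psi_1(\theta_0)}^3<\infty$;
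\item[(M4)] $\E\sup_N\norm{\nabla^2\psi_1}^3<\infty$.
\end{enumerate}
The directional bound in \cite{Pitcan2026} assumes more: five derivatives of
$m_\theta$, and third moments of $\nabla^j\psi_1(\theta_0)$ for $j\le3$ and of
$\sup_N\norm{\nabla^4\psi_1}$. Those conditions imply (M1) and, by Taylor's
theorem, (M4). They serve to build a cubic implicit proxy for $\hat\theta$. The
next two lemmas show that plain linearization suffices.

The conditional mean assumption gives $\E\psi_1(\theta_0)=0$ and
$\E\nabla\psi_1(\theta_0)=I_2$. Thus
\[
\xi_i:=-I_2^{-1}\psi_i(\theta_0),\qquad
J_i:=I_2^{-1}\nabla\psi_i(\theta_0)-\mathrm{Id},\qquad
\eta_i:=(\xi_i,J_i)\in\mathbb R^{k+k^2}
\]
are centered, and $\xi_1$ has covariance $V:=I_2^{-1}I_1I_2^{-1}$. A bar denotes a
sample mean, and $\abs{\cdot}$ is the Euclidean norm (the Frobenius norm for
matrices).

\begin{lemma}[Linearization]\label{lem:linear}
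Under (M1)--(M4), (A5) and (A6), there is a constant $b$ such that
$\abs{\hat\theta-\theta_0-\bar\xi}\le b\abs{\bar\eta}^2$ with probability at least
$1-C/n$.
\end{lemma}

\begin{proof}
Let $R_i:=\sup_N\norm{I_2^{-1}\nabla^2\psi_i}$, in the norm of bilinear maps. Put
$K:=1+\E R_1$ and $d:=\hat\theta-\theta_0$. By \eqref{eq:consistency} and
Chebyshev's inequality, with probability at least $1-C/n$,
\[
\abs d\le\min\set{\delta/2,\,1/(2K)},\qquad \abs{\bar J}\le1/4,\qquad \bar R\le K.
\]
On this event $\sum_i\psi_i(\hat\theta)=0$, so Taylor's theorem gives
\[
\abs{d-\bar\xi}\ \le\ \abs{\bar J}\abs d+\tfrac K2\abs d^2\ \le\ \tfrac12\abs d .
\]
Hence $\abs d\le2\abs{\bar\xi}$. Substituting this in the middle expression gives
$\abs{d-\bar\xi}\le(1+2K)\abs{\bar\eta}^2$.
\end{proof}

The quadratic error depends on the same observations as the linear term. We
separate the two by charging the error to one half of the sample and applying
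the Berry--Esseen theorem to the other half. That theorem says that the
standardized sum of $m$ i.i.d.\ variables with standardized third absolute moment
$\beta$ is within $A\beta/\sqrt m$ of $\Phi$ in Kolmogorov distance, where $A$ is
an absolute constant.

\begin{lemma}[Two halves]\label{lem:halves}
Let $(w_i,\eta_i)$ be i.i.d.\ and centered, with $w_1$ real, $\E w_1^2=1$,
$\beta:=\E\abs{w_1}^3<\infty$ and $\E\abs{\eta_1}^2<\infty$. For $n\ge2$, $c\ge0$
and real $z$,
\[
\Prob\big(\abs{\sqrt n\,\bar w-z}\le c\sqrt n\,\abs{\bar\eta}^2\big)\ \le\
\frac{8\,\big(c\,\E\abs{\eta_1}^2+A\beta\big)}{\sqrt n}.
\]
\end{lemma}

\begin{proof}
Split the indices into two sets $B_1,B_2$, each of size at least $n/3$, and put
$h_j:=4c\,n^{-3/2}\abs{\sum_{i\in B_j}\eta_i}^2$. Since
$c\sqrt n\abs{\bar\eta}^2\le\max(h_1,h_2)$, the event in question implies
$\abs{\sqrt n\,\bar w-z}\le h_j$ for some $j$. Given the observations in $B_j$,
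this confines the standardized sum of the remaining $w_i$ to a fixed interval of
length at most $2\sqrt3\,h_j$. Its conditional probability is therefore at most
\[
\frac{2\sqrt3\,h_j}{\sqrt{2\pi}}+\frac{2A\beta}{\sqrt{n/3}}\ \le\ 2h_j+\frac{4A\beta}{\sqrt n}.
\]
Take expectations and sum over $j$, using
$\E(h_1+h_2)=4c\,\E\abs{\eta_1}^2/\sqrt n$.
\end{proof}

\begin{theorem}[Directional bound]\label{thm:directional}
Assume (M1)--(M4), (A5) and (A6). For every unit vector $a$ with
$\sigma_a:=(a^\top Va)^{1/2}>0$,
\[
\sup_{z\in\mathbb R}\,\abs*{\Prob\Big(\frac{\sqrt n}{\sigma_a}\,a^\top(\hat\theta-\theta_0)\le z\Big)-\Phi(z)}
\ \le\ \frac{C_a}{\sqrt n},
\]
where $C_a<\infty$ is independent of $n$ and depends on $a$ only through
$\sigma_a$.
\end{theorem}

\begin{proof}
We may assume $n\ge2$. Let $T$ be the standardized statistic in the display, and
put $w_i:=a^\top\xi_i/\sigma_a$ and $W:=\sqrt n\,\bar w$. If exactly one of
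$T\le z$ and $W\le z$ holds, then $\abs{W-z}\le\abs{T-W}$. By
Lemma~\ref{lem:linear},
\[
\abs{\Prob(T\le z)-\Prob(W\le z)}\ \le\
\frac Cn+\Prob\Big(\abs{W-z}\le\frac b{\sigma_a}\sqrt n\,\abs{\bar\eta}^2\Big).
\]
Apply Lemma~\ref{lem:halves} to the last term and the Berry--Esseen theorem to
$W$, with $\beta\le\E\abs{\xi_1}^3/\sigma_a^3$.
\end{proof}

\begin{remark}[Related arguments]
Comparing $T$ with $W$ through an interval of random length is the starting
point of Chen and Shao \cite{ChenShao2007}, who bound the resulting probability by
Stein's method. A union bound over a fixed number of blocks for such intervals
appears in Jirak's work on dependent sums \cite[Section~8]{Jirak2026};
Lemma~\ref{lem:halves} is an elementary instance of that device. Shao and Zhang
\cite{ShaoZhang2022} prove a bound for M-estimators over all convex sets, under
higher moments and global quadratic growth of the population criterion.
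\end{remark}

\section{Proof of the Finite-Sample Bound}\label{sec:proof}

Reading the distribution of an M-estimator from the sign of a monotone estimating
function goes back at least to Huber \cite{Huber1964}. Pfanzagl
\cite{Pfanzagl1971} obtained the uniform rate $n^{-1/2}$ by applying the
Berry--Esseen theorem to summands that depend on the threshold. His method, as
presented in \cite[Section~2]{Herve2012}, brackets the estimating function
between quadratics and treats $\abs z\ge2\sqrt{\log n}$ separately. Bentkus,
Bloznelis and G\"otze \cite{BBG1997} derived the uniform rate from convexity of
the sample criterion near $\theta_0$ with high probability. Their approach is the
closest to ours, and we claim no novelty for the reduction or for its use in the
uniform bound.

The nonuniform bound is due to Pinelis \cite{Pinelis2017}, for maximum
likelihood, and he presents it as the main gain of the delta-method approach. His
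proof and its adaptation in \cite{Pitcan2026} are the only ones we know in this
generality. Both rest on the theorem of Pinelis and Molzon \cite{PinelisMolzon2016},
which combines Stein-type concentration inequalities, a Cram\'er tilt, and
exponential and Rosenthal inequalities for random vectors with the classical
nonuniform bound for real sums. We need only this last ingredient. It makes the
failure of local concavity as rare as $O(n^{-2})$, which is exactly the accuracy
required at $z\asymp\sqrt n$. One computation then covers all thresholds up to
a fixed multiple of $\sqrt n$.

There are four steps.
\begin{enumerate}
\item We recall the classical inequality.
\item We fix a neighborhood of $\theta_0$ using one Taylor expansion.
\item We replace the estimator by the sign of a sum.
\item We apply the inequality to that sum and absorb the remainder.
\end{enumerate}

\subsection{The classical bound for sums}

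The following is the only external result used.

\begin{theorem}[Nagaev \cite{Nagaev1965}; see also {\cite[Chapter~V]{Petrov1975}}]
\label{thm:nagaev}
There is an absolute constant $A$ with the following property. If $Y_i$ are
i.i.d.\ real random variables with mean $-\mu$, standard deviation $s>0$ and
$\beta:=\E\abs{Y_1+\mu}^3/s^3<\infty$, then for all $n\ge1$ and real $y$,
\[
\abs*{\Prob\Big(\sum_{i=1}^n(Y_i+\mu)\le ys\sqrt n\Big)-\Phi(y)}\ \le\
\frac{A\beta}{\sqrt n\,(1+\abs y)^3}.
\]
\end{theorem}

We always take $y=\sqrt n\,\mu/s$, so that the event is $\set{\sum_iY_i\le0}$.

\subsection{Choosing the neighborhood}

Put $U_i:=-\ell_i''(\theta_0)$ and $R_i:=\sup_N\abs{\ell_i'''}$. Both have finite
third moments, and $\E U_1=I_2$. For $\abs t\le\delta$, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\abs{\ell_1'(\theta_0+t)-\ell_1'(\theta_0)+tU_1}\ \le\ \tfrac12t^2R_1 .
\end{equation}
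Let $\mu(t)$, $s(t)$ and $\beta(t)$ be the quantities of
Theorem~\ref{thm:nagaev} for $Y_i=\ell_i'(\theta_0+t)$. Taking expectations in
\eqref{eq:taylor} gives $\mu(t)=I_2t+O(t^2)$. The same inequality shows that
$\ell_1'(\theta_0+t)-\ell_1'(\theta_0)$ has $L^3$ norm $O(\abs t)$, so
$s(t)=\sqrt{I_1}+O(\abs t)$ and $\beta(t)=O(1)$ as $t\to0$. We can therefore fix
$K<\infty$ and $r\in(0,\delta)$ such that
\begin{equation}\label{eq:moments}
s(t)>0,\qquad \beta(t)\le K,\qquad
\abs*{\frac{\tau\mu(t)}{s(t)}-t}\le Kt^2\qquad\text{for }\abs t\le r.
\end{equation}
Decrease $r$, if necessary, so that $Kr\le\frac12$ and $r\,\E R_1<I_2$.

\subsection{From the estimator to a sum}

\begin{lemma}[Sign of the derivative]\label{lem:sign}
Uniformly in $\abs t\le r$,
\[
\abs*{\Prob(\hat\theta\le\theta_0+t)-\Prob\big(L_n'(\theta_0+t)\le0\big)}\ \le\
\frac{C}{n^2}+\pi_n(r).
\]
\end{lemma}

\begin{proof}
Suppose that $\abs{\hat\theta-\theta_0}\le r$ and $\sum_i(U_i-rR_i)>0$. By the
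mean value theorem, $L_n''\le-\sum_i(U_i-rR_i)<0$ on $[\theta_0-r,\theta_0+r]$.
So $L_n'$ is strictly decreasing on this interval, and it vanishes at
$\hat\theta$. Thus $\hat\theta\le\theta_0+t$ if and only if
$L_n'(\theta_0+t)\le0$.

It remains to bound $\Prob(\sum_i(U_i-rR_i)\le0)$. The summands have positive
mean. If they are almost surely constant, the probability is zero. Otherwise
Theorem~\ref{thm:nagaev} applies with $y=-c\sqrt n$ for a constant $c>0$, and
bounds it by $\Phi(-c\sqrt n)+Cn^{-2}=O(n^{-2})$.
\end{proof}

\subsection{Applying the bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given $z$, put $t:=\tau z/\sqrt n$, so that
$\Delta_n(z)=\abs{\Prob(\hat\theta\le\theta_0+t)-\Phi(z)}$.

Suppose first that $\abs t\le r$, and let $y:=\sqrt n\,\mu(t)/s(t)$. Multiplying
the last inequality of \eqref{eq:moments} by $\sqrt n/\tau$ gives
\[
\abs{y-z}\ \le\ \frac{K\tau z^2}{\sqrt n}\ =\ K\abs t\abs z\ \le\ \frac{\abs z}2 .
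\]
In particular, every point between $y$ and $z$ has absolute value at least
$\abs z/2$. Apply in turn Lemma~\ref{lem:sign}, Theorem~\ref{thm:nagaev} with
$Y_i=\ell_i'(\theta_0+t)$, and the mean value theorem for $\Phi(y)-\Phi(z)$:
\[
\Delta_n(z)\ \le\ \pi_n(r)+\frac{C}{n^2}
+\frac{AK}{\sqrt n\,(1+\abs z/2)^3}
+\frac{K\tau z^2\varphi(z/2)}{\sqrt n}.
\]
Each of the last three terms is at most $Cn^{-1/2}(1+\abs z)^{-3}$. For the first
of them, this is because $1+\abs z\le(1+r/\tau)\sqrt n$.

If instead $\abs t>r$, compare upper tails when $z>0$ and lower tails when $z<0$.
This gives $\Delta_n(z)\le\pi_n(r)+\Phi(-\abs z)$. Since now
$\abs z>r\sqrt n/\tau$,
\[
\Phi(-\abs z)\ \le\ \frac{C}{(1+\abs z)^4}\ \le\ \frac{C\tau/r}{\sqrt n\,(1+\abs z)^3}.
\]
This proves \eqref{eq:main}.

Finally, under (A5) and (A6), \eqref{eq:consistency} gives $\pi_n(r)\le Cn^{-2}$.
We have $n^{-2}\le n^{-1/2}$, and $n^{-2}\le\omega^3/(\abs z^3\sqrt n)$ when
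$0<\abs z\le\omega\sqrt n$. Both bounds in \eqref{eq:both} follow.
\end{proof}

\begin{remark}[The range of the nonuniform bound]
The restriction $z=O(\sqrt n)$ cannot be relaxed in the general delta method
\cite{PinelisMolzon2016}. Here it serves only to absorb $\pi_n(r)$. By
\eqref{eq:consistency} and \eqref{eq:main}, the nonuniform bound holds with a
single constant for $0<\abs z\le e^{c_2n/4}$. If $\Theta$ is bounded, as in the
experiments of \cite{Pitcan2026}, it holds for every $z\ne0$: once $\abs t$
exceeds the diameter of $\Theta$, we have $\Delta_n(z)=\Phi(-\abs z)$.
\end{remark}

\end{document}
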